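# When Does FedAvg with Heterogeneous Devices Stop Increasing the Loss? Sharp Bounds for Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable logistic regression, `FedAvg` with arbitrary stepsizes is known to reach a phase of monotone loss if the relative spread $\delta$ of the devices' local step counts is at most a small multiple of the margin $\gamma$. This paper treats every $\delta$. We show that the loss always becomes monotone, but that this can take extremely long. With $n$ samples and moderate stepsizes, the last increase occurs within polynomially many rounds if $\delta\lesssim\sqrt\gamma$. Beyond this threshold, the worst case is $n^{\Theta(\theta)}$ rounds, where $\theta=\min\{(\delta^2/\gamma)^{2/3},\gamma^{-2}\}$. We also give matching bounds on the size of the late increases. Finally, a spread of order $\gamma$ is already enough to make the delay exponential in the global stepsize.

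## I. Introduction

Federated learning trains one model on devices that compute at different speeds. In `FedAvg` [2], a faster device simply completes more local steps per round. The server then follows an objective that overweights the fast devices [8], while progress is still measured by the unweighted loss.

For logistic regression on separable data, gradient descent with any stepsize passes from an oscillatory phase to a *stable phase*, in which the loss decreases monotonically [3]. Recent work has sharpened the transition time [5]–[7]; on fixed data it is at most polylogarithmic in the stepsize [6]. For `FedAvg` with identical step counts, the transition takes polynomially many rounds [4].

Wong, Wai and Yau [1] extended the stable phase to unequal step counts $T_i$ and $K$ classes. They require
$$\max_i|T_i/T_{\rm avg}-1|\le\gamma/(20\sqrt K),\tag{1}$$
where $T_{\rm avg}$ is the sample-weighted mean of the $T_i$. Their experiments violate (1) by orders of magnitude and still appear to become monotone. This leads us to ask:

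> *With devices of arbitrary speeds, how late can `FedAvg` increase the loss for the last time, and by how much?*

Our contributions are as follows.

- We prove that a stable phase exists for all step counts and stepsizes, and we bound its onset. The main tool is a pointwise bound on the variance of the rates at which the margins grow.
- We give a matching construction with two devices in three dimensions. It identifies $\sqrt\gamma$ as the threshold for a polynomial onset. For fixed unequal step counts and $\gamma\to0$, the worst-case onset is $\exp(\Theta(\gamma^{-2/3}))$.
- We show that the order $\gamma$ in (1) is necessary for a guarantee that is polynomial in the stepsize. Just beyond it, two samples suffice for an exponential delay.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $C,c>0$ denote absolute constants that may change between lines. Unless stated otherwise, $\mathcal O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

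## II. Problem Setup and FedAvg Algorithm

Device $i\in\{1,\dots,m\}$ holds $n_i$ samples $(\mathbf x_{i,j},y_{i,j})\in\mathbb R^d\times\{1,\dots,K\}$, and $n=\sum_in_i$. For each triple $\nu=(i,j,k)$ with $k\ne y_{i,j}$, set
$$\mathbf Z_\nu:=(\mathbf e_{y_{i,j}}-\mathbf e_k)\mathbf x_{i,j}^\top,\qquad f_\nu(\mathbf W):=\langle\mathbf Z_\nu,\mathbf W\rangle .$$
The cross-entropy losses of $\mathbf W\in\mathbb R^{K\times d}$ are
$$\mathcal L_i(\mathbf W)=\frac1{n_i}\sum_j\log\Big(1+\sum_{k\ne y_{i,j}}e^{-f_{(i,j,k)}(\mathbf W)}\Big),\qquad\mathcal L=\sum_i\frac{n_i}n\mathcal L_i .$$

`FedAvg` starts from $\mathbf W^{(0)}=\mathbf 0$. In round $r$, device $i$ sets $\mathbf D_{i,0}=\mathbf W^{(r)}$ and takes $T_i\ge1$ steps $\mathbf D_{i,t+1}=\mathbf D_{i,t}-\eta_l\nabla\mathcal L_i(\mathbf D_{i,t})$. The server adds $\eta_g\sum_i\frac{n_i}n(\mathbf D_{i,T_i}-\mathbf W^{(r)})$ to its model.

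Write $\bar\eta:=\eta_g\eta_l$ and $T_\nu:=T_i$. Let $\hat y_\nu\le e^{-f_\nu}$ be the softmax probability of class $k$ on sample $(i,j)$. Then
$$\mathbf W^{(r+1)}-\mathbf W^{(r)}=\frac{\bar\eta}n\sum_\nu\sum_{t<T_\nu}\hat y_\nu(\mathbf D_{i,t})\,\mathbf Z_\nu .\tag{2}$$

We use the same two assumptions as [1].

**Assumption 1** (Bounded features). All $\|\mathbf x_{i,j}\|\le1$, so that $\|\mathbf Z_\nu\|\le\sqrt2$.

**Assumption 2** (Separability). Some $\mathbf W_\star$ with $\|\mathbf W_\star\|\le1$ satisfies $f_\nu(\mathbf W_\star)\ge\gamma>0$ for all $\nu$.

Together they imply $\gamma\le\sqrt2$. We measure device heterogeneity by
$$\kappa:=\frac{T_{\max}}{T_{\min}},\qquad\delta:=\frac{\kappa-1}{2\sqrt\kappa},\qquad\theta:=\min\Big\{\Big(\frac{\delta^2}\gamma\Big)^{2/3},\ \frac1{\gamma^2}\Big\}.$$

Let $R_\star$ be the smallest $R\ge1$ such that $\mathcal L(\mathbf W^{(r)})$ is nonincreasing on $r\ge R$. Define $R_{\rm dev}\ge R_\star$ in the same way, requiring every $\mathcal L_i$ to be nonincreasing. The total rebound after round $R$ is
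$${\rm Reb}(R):=\sum_{r\ge R}\max\Big\{0,\ \log\frac{\mathcal L(\mathbf W^{(r+1)})}{\mathcal L(\mathbf W^{(r)})}\Big\}.$$

Condition (1) forces $\delta=\mathcal O(\gamma)$. Under it, [1, Theorems 3 and 4] bound $R_\star$ by a polynomial in the problem parameters. We know of no earlier bound on $R_\star$ for general step counts.

## III. Stable Phase Analysis

Define
$$H:=\log(nK\kappa),\qquad\Lambda:=(1+\eta_g)\eta_lT_{\max}+\log\frac{4nKT_{\max}(1+1/\bar\eta)}\gamma ,$$
and note that $\Lambda\ge\max\{1,H\}$. Our first result places no restriction on the devices.

**Theorem 3.** *Under Assumptions 1 and 2, for all $\eta_g,\eta_l>0$ and all $T_1,\dots,T_m$,*
$$\log R_\star\le C\big(\theta H+(1+\sqrt\theta)\Lambda\big),\qquad\log R_{\rm dev}\le C\Big(\frac H{\gamma^2}+\frac\Lambda\gamma\Big).\tag{3}$$
*Moreover, whenever $\log R\ge C\Lambda$,*
$${\rm Reb}(R)\le C\delta^2\Big(\frac H{\log R}+\frac{\Lambda^2}{\log^2R}\Big).\tag{4}$$

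Thus the eventual monotonicity observed in [1] always holds. However, (3) allows a very long wait, and (4) decays only logarithmically. The next theorem shows that both effects occur.

**Theorem 4.** *Fix $T_1\le T_2$, stepsizes $\eta_g,\eta_l>0$, a margin $\gamma$, and an odd $n\ge5$. Let $m=K=2$, $d=3$ and $\omega\ge C(\Lambda/\log n)^2$. In each case below, there are data satisfying Assumptions 1 and 2 and rounds $r'>r\ge n^\omega$ with the stated property.*

*(i) If $\omega\le c\theta$, then $\log\big(\mathcal L(\mathbf W^{(r')})/\mathcal L(\mathbf W^{(r)})\big)\ge c\min\{1,\delta^2/\omega\}$.*

*(ii) If $\omega\le c/\gamma^2$, then $\log\big(\mathcal L_1(\mathbf W^{(r')})/\mathcal L_1(\mathbf W^{(r)})\big)\ge c$. This includes the case $T_1=T_2$.*

Comparing Theorem 4 with (3) and (4) gives the following.

**Corollary 5.** *In the setting of Theorem 4, suppose that $\kappa\le n$ and $\theta\ge C(\Lambda/\log n)^2$. In the worst case over the data,*
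$$R_\star=n^{\Theta(\theta)},\qquad R_{\rm dev}=n^{\Theta(1/\gamma^2)} .$$
*For $\max\{\delta^2,C(\Lambda/\log n)^2\}\le\omega\le c\theta$, the worst-case value of ${\rm Reb}(\lceil n^\omega\rceil)$ is $\Theta(\delta^2/\omega)$.*

The upper bounds are exponential in the stepsize through $\Lambda$. This is also unavoidable.

**Theorem 6.** *Fix $T_1<T_2$ and $\eta_l>0$. Let $\beta=1/(2\kappa)$ if $\eta_lT_2\le1$, and $\beta=1/T_2$ otherwise. Suppose that*
$$2\gamma\le\beta\chi,\qquad\text{where }\chi:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*Then there is a dataset with $n=m=K=d=2$, satisfying Assumptions 1 and 2, on which $\log R_\star=\Theta(\eta_g)$ as $\eta_g\to\infty$. Here the hidden constants depend on the fixed parameters.*

If $\kappa\le2$ and $\eta_lT_2\le1$, the hypothesis holds whenever $\delta\ge20\gamma$. The increase that we construct occurs at loss $e^{-\Omega(\eta_g)}$, far below the threshold of order $1/\eta_g$ in [1, Theorem 4]. Hence the order $\gamma$ in (1) cannot be improved in that theorem.

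The table summarizes these results for fixed $K$. Its last two rows assume $\Lambda=\mathcal O(\log n)$, which is what we mean by moderate stepsizes.

| Heterogeneity | Worst-case $R_\star$ |
|---|---|
| $\delta\lesssim\gamma$ | polynomial in $n$, $1/\gamma$ and $\eta_g$ [1] |
| $\gamma\lesssim\delta\lesssim\sqrt\gamma$ | polynomial in $n$ and $1/\gamma$, but can be exponential in $\eta_g$ |
| $\sqrt\gamma\lesssim\delta\lesssim1/\gamma$ | $n^{\Theta((\delta^2/\gamma)^{2/3})}$ |
| $\delta\gtrsim1/\gamma$ | $n^{\Theta(1/\gamma^2)}$ |

### A. Proof of Theorem 3

Define the exponential losses and the dual weights
$$\mathcal E:=\frac1n\sum_\nu e^{-f_\nu},\qquad\mathcal F:=\frac1n\sum_\nu T_\nu e^{-f_\nu},\qquad q_\nu:=\frac{T_\nu e^{-f_\nu}}{n\mathcal F}.$$
Let $\mathcal E_i$ be the analogue of $\mathcal E$ on device $i$. The logarithms of $\mathcal E,\mathcal E_i,\mathcal F$ are convex, $\sqrt2$-Lipschitz and $2$-smooth. The vector field
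$$\mathbf v:=-\nabla\log\mathcal F=\sum_\nu q_\nu\mathbf Z_\nu$$
satisfies $\gamma\le\|\mathbf v\|\le\sqrt2$.

Two lemmas, proved in the appendices, show that `FedAvg` eventually follows a single flow line of $\mathbf v$ forever. Set $\varepsilon_0:=c_0\gamma^4/(n(1+\eta_l+\bar\eta))$, where $c_0$ is a sufficiently small absolute constant.

**Lemma 7.** *Suppose that $\mathcal F(\mathbf W^{(r_0)})\le\varepsilon_0$. Let $\dot{\mathbf X}=\mathbf v(\mathbf X)$ with $\mathbf X(0)=\mathbf W^{(r_0)}$. Put $h_r:=\bar\eta\mathcal F(\mathbf W^{(r)})$ and $s_r:=\sum_{k=r_0}^{r-1}h_k$. For all $r\ge r_0$:*

*(i) $h_r\le c_0\gamma^4$ and $\gamma^2/2\le1/h_{r+1}-1/h_r\le4$.*

*(ii) $\|\mathbf W^{(r)}-\mathbf X(s_r)\|\le1$.*

*(iii) The following holds, also with $(\mathcal L_i,\mathcal E_i)$ in place of $(\mathcal L,\mathcal E)$:*
$$\Big|\log\frac{\mathcal L(\mathbf W^{(r+1)})}{\mathcal L(\mathbf W^{(r)})}-\log\frac{\mathcal E(\mathbf X(s_{r+1}))}{\mathcal E(\mathbf X(s_r))}\Big|\le\frac{\gamma^2h_r}4 .$$

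**Lemma 8.** *There is $r_0\le e^{C\Lambda}$ with $\mathcal F(\mathbf W^{(r_0)})\le\varepsilon_0$ and $\|\mathbf W^{(r_0)}\|\le C\Lambda/\gamma$.*

Lemma 7(i) gives $s_r\to\infty$ and $h_{r_0+k}\le2/(\gamma^2(k+1))$. Summing the latter bound yields
$$\log r\ge\gamma^2s_r/2-1\qquad(r>r_0).\tag{5}$$

Let $\mathbf v_\star$ be the point of smallest norm in the convex hull of the $\mathbf Z_\nu$. Then $\langle\mathbf Z_\nu,\mathbf v_\star\rangle\ge\|\mathbf v_\star\|^2$ for all $\nu$, so $\|\mathbf v_\star\|\ge\gamma$ is itself a valid margin. Increasing $\gamma$ only strengthens Theorem 3. In this subsection we may therefore take $\gamma=\|\mathbf v_\star\|$.

Along the flow, define
$$g:=\|\mathbf v\|^2-\gamma^2\ge\|\mathbf v-\mathbf v_\star\|^2,\qquad Y_\nu:=\langle\mathbf Z_\nu,\mathbf v\rangle-\|\mathbf v\|^2,\qquad V:=\sum_\nu q_\nu Y_\nu^2 .$$
Since $\sum_\nu q_\nu Y_\nu=0$, the quantity $V$ is the variance of the growth rates of the margins.

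The weights $\tilde q_\nu:=e^{-f_\nu}/(n\mathcal E)$ of the unweighted loss are proportional to $q_\nu/T_\nu$. Hence $\tilde q_\nu/q_\nu$ has $q$-mean one and lies in some interval $[t,\kappa t]$. Its variance is at most $(\kappa t-1)(1-t)\le\delta^2$. By Cauchy–Schwarz,
$$\frac d{ds}\log\mathcal E(\mathbf X)=-\|\mathbf v\|^2-\sum_\nu(\tilde q_\nu-q_\nu)Y_\nu\le-\gamma^2+\delta\sqrt V .\tag{6}$$
Comparing the two weightings through a $\chi^2$-divergence follows [8].

It remains to control $V$ at *every* late time. Part (i) of the next lemma is a variant of the dual convergence bound of Ji and Telgarsky [9], in which the starting point enters only at order $1/s^2$. Part (ii) produces the exponent $2/3$.

**Lemma 9.** *(i) We have $\dot g=-2V$ and*
$$\tfrac12\|\mathbf X(s)-s\mathbf v_\star\|^2+\tfrac14s^2g(s)\le\tfrac12\|\mathbf X(0)\|^2+Hs .\tag{7}$$

*(ii) If $g(s')\le\epsilon^2$ with $0<\epsilon\le1$, then $V(s)\le11\epsilon^3$ for all $s\ge s'+1/\epsilon$.*

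*Proof.* Differentiation gives $\dot q_\nu=-q_\nu Y_\nu$ and $\dot{\mathbf v}=-\sum_\nu q_\nu Y_\nu\mathbf Z_\nu$. Consequently,
$$\dot g=-2V,\qquad\dot V=-2\|\dot{\mathbf v}\|^2-\sum_\nu q_\nu Y_\nu^3 .\tag{8}$$

(i) The function $\psi:=\log(\mathcal F(\mathbf 0)/\mathcal F)$ is concave, vanishes at $\mathbf 0$, and has gradient $\mathbf v$. Thus $\langle\mathbf v,\mathbf X\rangle\le\psi(\mathbf X)$. Since $q_\nu(\mathbf 0)\ge e^{-H}$, we also have
$$\psi(\mathbf X)\le H+\min_\nu f_\nu(\mathbf X)\le H+\langle\mathbf v_\star,\mathbf X\rangle .$$
So $J:=H+\langle\mathbf v_\star,\mathbf X\rangle-\psi(\mathbf X)$ is nonnegative, and $\dot J=\langle\mathbf v_\star,\mathbf v\rangle-\|\mathbf v\|^2\le-g/2$. As $g$ is nonincreasing, $J(t)\ge(s-t)g(s)/2$ for $t\le s$. Using $\langle\mathbf v-\mathbf v_\star,\mathbf v_\star\rangle\ge0$, we obtain
$$\frac12\frac d{dt}\|\mathbf X-t\mathbf v_\star\|^2\le\langle\mathbf v-\mathbf v_\star,\mathbf X\rangle\le H-J(t).$$
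Integrating over $[0,s]$ proves (7).

(ii) After time $s'$, every $\nu$ satisfies
$$Y_\nu\ge\langle\mathbf Z_\nu,\mathbf v-\mathbf v_\star\rangle-g\ge-3\epsilon .$$
This one-sided bound and (8) give $\dot V\le3\epsilon V$. Hence $V\ge e^{-3}V(s)$ throughout $[s-1/\epsilon,s]$. The integral of $2V=-\dot g$ over that interval is at most $\epsilon^2$, so $V(s)\le e^3\epsilon^3/2$. ∎

Take $r_0$ from Lemma 8. We first convert flow time into rounds. Lemma 7(i) gives
$$r-r_0\le\frac2{\gamma^2h_r}\le\frac{2n}{\gamma^2\bar\eta}\exp\langle\mathbf v_\star,\mathbf W^{(r)}\rangle .$$
By Lemma 7(ii) and (7), the exponent is at most $\gamma^2s_r+\gamma(1+\|\mathbf X(0)\|+\sqrt{2Hs_r})$. Therefore
$$\log r\le2\gamma^2s_r+C\Lambda\qquad(r>r_0).\tag{9}$$

Fix $0<\epsilon\le\gamma/2$. Lemma 9 and (9) show that $g\le\epsilon^2$ and $V\le11\epsilon^3$ on $[s_r,\infty)$, provided that
$$\log r\ge C\big(H\gamma^2/\epsilon^2+\Lambda\gamma/\epsilon\big).\tag{10}$$
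We apply this with two values of $\epsilon$.

- For $\epsilon=\gamma^2/4$, every margin grows at rate $\langle\mathbf Z_\nu,\mathbf v\rangle\ge\gamma^2-\sqrt2\epsilon\ge\gamma^2/2$. So every $\log\mathcal E_i$ decreases at rate at least $\gamma^2/2$.
- For $\epsilon=\frac\gamma4\big(1+(\delta^2/\gamma)^{2/3}\big)^{-1/2}$, we get $\delta^2V\le11\gamma^4/64$. By (6), $\log\mathcal E$ decreases at rate at least $\gamma^2/2$.

Lemma 7(iii) transfers both conclusions to `FedAvg`. Together with (10) and $R_\star\le R_{\rm dev}$, this proves (3).

Finally, the right-hand side of (6) is at most $-\gamma^2/2+\delta^2V/(2\gamma^2)$. Lemma 7(iii) then gives
$${\rm Reb}(R)\le\frac{\delta^2}{2\gamma^2}\int_{s_R}^\infty V\,ds\le\frac{\delta^2g(s_R)}{4\gamma^2}.$$
If $\log R\ge C\Lambda$, then (9) gives $\gamma^2s_R\ge\frac14\log R$, and (7) yields (4). ∎

### B. Proof of Theorem 4

For $K=2$, we represent a sample by a vector $\mathbf z$ with $\|\mathbf z\|\le\sqrt2$. It stands for the feature $\mathbf z/\sqrt2$ with label 1, or equivalently $-\mathbf z/\sqrt2$ with label 2. The map $\mathbf z\mapsto(\mathbf e_1-\mathbf e_2)\mathbf z^\top/\sqrt2$ is an isometry whose image contains all iterates, so we work with vectors.

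Let $M:=(n-3)/2$. Given $0<u\le\gamma\le1/4$ and $a,b\in(0,1]$, put $\tau:=u/(64\gamma)$ and distribute the data as follows.

- Device 1 holds $(2\gamma,0,-a)$ and $M$ copies of $(2\gamma,u,-a)$.
- Device 2 holds $(2\gamma,0,b)$, $M$ copies of $(2\gamma,u,b)$, and $\mathbf z_0:=(2\gamma-\tau,\frac12,\frac12)$.

All norms are at most $\sqrt2$, and the vector $(\frac12,\tau,0)$ certifies margin $\gamma$.

The design is as follows. A slow drift in the second coordinate keeps $\mathbf z_0$ irrelevant for a long time. Meanwhile the two devices balance each other in the third coordinate. When the drift fades, $\mathbf z_0$ abruptly becomes active and pushes the third coordinate against device 1. The use of repeated samples to gain a factor $\log n$ comes from a lower bound in [9].

For $\mathbf x=(x_1,x_2,x_3)$, define
$$P:=1+Me^{-ux_2},\qquad S:=T_1e^{ax_3}+T_2e^{-bx_3},\qquad\rho:=\frac{T_2e^{\tau x_1-(x_2+x_3)/2}}{PS}.$$
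Then $n\mathcal F=e^{-2\gamma x_1}PS(1+\rho)$. With $\mu:=1-1/P$, $\sigma:=S'/S$ and $p:=\rho/(1+\rho)$, the flow is
$$\dot X_1=2\gamma-\tau p,\qquad\dot X_2=(1-p)u\mu+\frac p2,\qquad\dot X_3=(1-p)\Big(\frac\rho2-\sigma\Big).\tag{11}$$
The function $\sigma$ increases from $-b$ to $a$, with $\sigma'=(a-\sigma)(b+\sigma)$. It vanishes at $x^*:=\log(\kappa b/a)/(a+b)$.

**Lemma 10.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Suppose that*
$$u\le c_1\gamma,\quad u\le b\le a\le1,\quad ab\le c_1u,\quad\|\mathbf X(0)\|+|x^*|+\log\kappa\le\frac{c_1\log n}u.\tag{12}$$
*Put $\sigma_0:=2^{-12}u$. Then there are times $s''>s'\ge12(\log n)/u^2$ such that $X_3(s'')-X_3(s')\ge\sigma_0/(ab)$ and, on $[s',s'']$,*
$$X_3\ge x^*,\qquad\dot X_3\ge2\sigma_0,\qquad\rho\le u .$$

The proof is in Appendix C. We choose
$$u:=\gamma/\sqrt\omega,\qquad\lambda:=2^{15}\gamma^2/u,\qquad a:=b+2\lambda,$$
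with $b$ specified below. In both parts of the theorem, $C\le\omega\le c/\gamma^2$. Hence $\gamma\le1/4$ and $\gamma^2\le u\le c_1\gamma$. Also $\lambda=2^{15}\gamma\sqrt\omega\ge\gamma$ can be made as small as we wish through $c$. Start the flow at the iterate given by Lemma 8, and assume (12) for the moment.

The unweighted losses are
$$n\mathcal E=e^{-2\gamma x_1}P\,(e^{ax_3}+e^{-bx_3})(1+\tilde\rho),\qquad n_1\mathcal E_1=e^{-2\gamma x_1}P\,e^{ax_3},$$
where $0\le\tilde\rho\le\rho$. On $[s',s'']$, (11) shows that $\log(e^{-2\gamma X_1}P)$ decreases at rate at most $4\gamma^2+2u^2\le5\gamma^2$. The slope of $\log(e^{ax_3}+e^{-bx_3})$ is at least $(a-b)/2=\lambda$ for $x_3\ge0$, and also $a\ge\lambda$.

Let $\Delta:=X_3(s'')-X_3(s')$. Over $[s',s'']$, $\log\mathcal E_1$ therefore gains at least
$$\lambda\Delta-5\gamma^2(s''-s')-u .$$
The same holds for $\log\mathcal E$ if $x^*\ge0$.

Let $r$ and $r'$ be the first rounds with $s_r\ge s'$ and $s_{r'}\ge s''$. By (5), $r\ge n^\omega$. Rounding the two endpoints costs $\mathcal O(c_0\gamma^4)\le u$. We now apply Lemma 7(iii) and use $s''-s'\le\Delta/(2\sigma_0)$. Between rounds $r$ and $r'$, the corresponding logarithmic loss of `FedAvg` gains at least
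$$\Big(\lambda-\frac{3\gamma^2}{\sigma_0}\Big)\Delta-2u\ \ge\ \frac{\lambda\sigma_0}{2ab}-2u\ =\ \frac{4\gamma^2}{ab}-2u\ \ge\ \frac{2\gamma^2}{ab}.\tag{13}$$
The last step uses $abu\le u^2\le\gamma^2$. It remains to choose $b$ and verify (12).

*Case 1: part (i) with $2\lambda\ge(\kappa-1)u$.* Take $b:=2\lambda/(\kappa-1)\ge u$. Then $a=\kappa b$, $x^*=0$ and $ab=\lambda^2/\delta^2$. Since $\omega\le c\theta$,
$$ab/u=2^{30}\gamma\omega^{3/2}/\delta^2\le c_1 .$$
Also $a\le\sqrt{ab}+2\lambda\le1$. The gain (13) is at least $2^{-29}\delta^2/\omega$.

*Case 2: part (i) with $2\lambda<(\kappa-1)u$, or part (ii).* Take $b:=u$. Then $ab/u=a\le3\lambda\le c_1$, and the gain (13) is at least $2^{-16}$. Since $a\ge\gamma$ and $1\le a/b\le\gamma^{-2}$, we have $|x^*|\le C\Lambda/\gamma$. In part (i) we have $a/b<\kappa$, so $x^*>0$ as required.

In both cases $\|\mathbf X(0)\|+|x^*|+\log\kappa\le C\Lambda/\gamma$. The last condition in (12) then follows from $\omega\ge C(\Lambda/\log n)^2$. ∎

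### C. Proof of Theorem 6

Give device 1 the sample $\mathbf z_1=(\gamma,-1)$ and device 2 the sample $\mathbf z_2=(\gamma,b)$, where $b\in[0,1]$. In the first round, device $i$ returns $\alpha_i\mathbf z_i$ with $\eta_l/2\le\alpha_i\le\eta_lT_i/2$. If $\eta_lT_2\le1$, the local margins stay in $[0,1]$, so that also $\alpha_i\ge\eta_lT_i/4$. In either case $\alpha_1/\alpha_2\ge\beta$. The first iterate is
$$\mathbf W^{(1)}=\eta_g\mathbf w,\qquad\mathbf w:=\tfrac12\big(\gamma(\alpha_1+\alpha_2),\ b\alpha_2-\alpha_1\big).$$

The function $b\mapsto b\alpha_2-\alpha_1$ is continuous and negative at $0$. It is positive at $1$, where the samples have equal norms and $T_2>T_1$. Its first zero $b_0$ satisfies $b_0\ge\beta$. Choose $b<b_0$ so close to $b_0$ that
$$b\chi\ge3\gamma/2,\qquad c':=\min_i\langle\mathbf z_i,\mathbf w\rangle>0 .$$
The second coordinate of $\mathbf w$ is then negative, and the choice does not depend on $\eta_g$.

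For large $\eta_g$, we have $\mathcal F(\mathbf W^{(1)})\le T_2e^{-c'\eta_g}\le\varepsilon_0$. So Lemma 7 applies with $r_0=1$. With $\xi:=e^{(1+b)X_2}$, the flow satisfies
$$\dot X_2=\frac{\kappa b-\xi}{\xi+\kappa},\qquad\frac d{ds}\log\mathcal E=-\gamma^2+\frac{\xi-b}{\xi+1}\cdot\frac{\kappa b-\xi}{\xi+\kappa}.$$
We have $X_2(0)\to-\infty$ as $\eta_g\to\infty$, and $\xi$ increases toward $\kappa b$. Hence $\xi=b\sqrt\kappa$ at some time $s'\ge1$. At that time both fractions are at least $b\chi$, so the derivative of $\log\mathcal E$ is at least $5\gamma^2/4$.

This derivative is $\mathcal O(1)$-Lipschitz in $s$, and $h_r\le h_1\le\bar\eta T_2e^{-c'\eta_g}\to0$. By Lemma 7(iii), the loss increases in the round $r$ with $s_r\le s'<s_{r+1}$. Since $1\le s_{r+1}\le rh_1$, we obtain
$$R_\star\ge e^{c'\eta_g}/(\bar\eta T_2).$$
Theorem 3 supplies the matching upper bound on $\log R_\star$. ∎

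## IV. Conclusion

Device heterogeneity never prevents a stable phase on separable data, but it can postpone that phase far beyond any polynomial horizon. The delay can be exponential in the stepsize once $\delta\gtrsim\gamma$, and superpolynomial in $n$ once $\delta\gg\sqrt\gamma$.

The late increases are relative changes in an already small loss. They do not affect the $\mathcal O(1/r)$ order, since Lemma 7(i) gives $\mathcal L(\mathbf W^{(r)})\le2/(\bar\eta\gamma^2T_{\min}(r-r_0))$. Our lower bounds concern worst-case data, and their constants are not optimized. We leave open whether the factor $\sqrt\theta$ multiplying $\Lambda$ in (3) is sharp.

## References

[1] H. F. Wong, H.-T. Wai, and C.-Y. Yau, "Large stepsizes federated learning on logistic regression with linearly separable data: The case of heterogeneous devices," arXiv:2610.05915, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

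[3] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu, "Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency," *COLT*, 2024.

[4] M. Crawshaw, B. Woodworth, and M. Liu, "Constant stepsize Local GD for logistic regression: Acceleration by instability," *ICML*, 2025.

[5] M. Crawshaw and M. Liu, "Tight bounds for logistic regression with large stepsize gradient descent in low dimension," arXiv:2602.12471, 2026.

[6] X. Gong and A. Li, "Improved convergence of large stepsize gradient descent for logistic regression," arXiv:2610.06675, 2026.

[7] H. Wen, K. Wen, and J. Teng, "Tight transition time bounds for separable logistic regression at the edge of stability," arXiv:2610.01459, 2026.

[8] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

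[9] Z. Ji and M. Telgarsky, "Characterizing the implicit bias via a primal-dual analysis," *ALT*, 2021.

[10] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symposium on the Mathematical Theory of Automata*, 1962.

## Appendix A. Proof of Lemma 7

The constants hidden in $\mathcal O(\cdot)$ below do not depend on $c_0$. Write $\mathcal F_r:=\mathcal F(\mathbf W^{(r)})$ and $\zeta_r:=n(1+\eta_l+\bar\eta)\mathcal F_r\ge h_r$. Assume inductively that $\zeta_r\le c_0\gamma^4$.

As long as $\|\mathbf D_{i,t}-\mathbf W^{(r)}\|\le1$, we have
$$\|\nabla\mathcal L_i(\mathbf D_{i,t})\|\le\sqrt2e^{\sqrt2}\,n\mathcal F_r/T_i .$$
By induction on $t$, all local iterates stay within $6\zeta_r$ of $\mathbf W^{(r)}$. Since $\sum_\nu e^{-f_\nu(\mathbf W^{(r)})}\le\zeta_r$, it follows that $\hat y_\nu(\mathbf D_{i,t})=(1+\mathcal O(\zeta_r))e^{-f_\nu(\mathbf W^{(r)})}$. Thus (2) becomes
$$\mathbf W^{(r+1)}-\mathbf W^{(r)}=h_r\big(\mathbf v(\mathbf W^{(r)})+\mathcal O(\zeta_r)\big).\tag{14}$$
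For small $c_0$, smoothness of $\log\mathcal F$ gives
$$\log(\mathcal F_r/\mathcal F_{r+1})=h_r\big(\|\mathbf v(\mathbf W^{(r)})\|^2+\mathcal O(\zeta_r)\big)\in[\gamma^2h_r/2,\ 3h_r].$$
This closes the induction and proves (i). It also gives $\zeta_r-\zeta_{r+1}\ge\gamma^2h_r\zeta_r/4$, and hence $\sum_rh_r\zeta_r\le4c_0\gamma^2$.

By (14), the flow started at $\mathbf W^{(r)}$ and run for time $h_r$ ends within $\mathcal O(h_r\zeta_r)$ of $\mathbf W^{(r+1)}$. The gradient flow of a convex function is nonexpansive, so these errors at most add up. Therefore $\|\mathbf W^{(r)}-\mathbf X(s_r)\|=\mathcal O(c_0\gamma^2)$, which proves (ii).

For (iii), let $\widetilde{\mathbf W}(s)$ interpolate the iterates linearly on $[s_r,s_{r+1}]$. Its position and velocity are both within $\mathcal O(c_0\gamma^2)$ of those of $\mathbf X$. By convexity, $\sum_\nu e^{-f_\nu}\le\zeta_r$ along this segment. There we have
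$$\mathcal L=(1+\mathcal O(\zeta_r))\mathcal E,\qquad\hat y_\nu=(1+\mathcal O(\zeta_r))e^{-f_\nu},$$
so that $\nabla\log\mathcal L=\nabla\log\mathcal E+\mathcal O(\zeta_r)$. The derivatives of $\log\mathcal L(\widetilde{\mathbf W})$ and $\log\mathcal E(\mathbf X)$ therefore differ by $\mathcal O(c_0\gamma^2)\le\gamma^2/4$. Integrating proves (iii). The same argument applies to $(\mathcal L_i,\mathcal E_i)$. ∎

## Appendix B. Proof of Lemma 8

We adapt the perceptron argument [10], in the spirit of [1], [3], [4]. Put $B:=(1+\eta_g)\eta_lT_{\max}$. Let $A_r\le\bar\eta T_{\max}$ be the sum of the coefficients of the $\mathbf Z_\nu$ in (2). Fix a horizon $N$ and set $\lambda_0:=\log(1+\bar\eta KT_{\max}N)$.

Each local step has length at most $\sqrt2\eta_l$, so $f_\nu(\mathbf W^{(r)})\le f_\nu(\mathbf D_{i,t})+2\eta_lT_{\max}$. Moreover, $\hat y_\nu\cdot(f_\nu-\lambda_0)\le e^{-\lambda_0}$ at every point. By (2),
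$$\langle\mathbf W^{(r+1)}-\mathbf W^{(r)},\mathbf W^{(r)}\rangle\le(\lambda_0+2\eta_lT_{\max})A_r+1/N .$$
We also have $\|\mathbf W^{(r+1)}-\mathbf W^{(r)}\|^2\le2\bar\eta T_{\max}A_r$. Summing over rounds, and pairing (2) with $\mathbf W_\star$, gives for $R\le N$
$$\|\mathbf W^{(R)}\|^2\le(2\lambda_0+4B)\sum_{r<R}A_r+2,\qquad\gamma\sum_{r<R}A_r\le\|\mathbf W^{(R)}\| .$$
Hence $\|\mathbf W^{(R)}\|\le(2\lambda_0+4B+2)/\gamma$ for all $R\le N$. Keeping only the terms with $t=0$ in $A_r$, we find $r_0<N$ such that
$$\sum_\nu\hat y_\nu(\mathbf W^{(r_0)})\le\frac{n(2\lambda_0+4B+2)}{\bar\eta\gamma^2N}.$$

Each of $n,K,T_{\max},1/\gamma,\eta_l,\bar\eta,1/\bar\eta$ and $B$ is at most $e^\Lambda$. Taking $N=\lceil e^{C\Lambda}\rceil$ makes the right-hand side at most $\varepsilon_0/(2T_{\max})\le1/2$, with $\lambda_0=\mathcal O(\Lambda)$. Every correct label then has probability at least $1/2$. So $e^{-f_\nu}\le2\hat y_\nu$ at $\mathbf W^{(r_0)}$, and $\mathcal F(\mathbf W^{(r_0)})\le\varepsilon_0$. ∎

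## Appendix C. Proof of Lemma 10

Throughout, $c_1$ is sufficiently small. Put
$$Q:=\log(32M)\ge\log n,\qquad D:=c_1Q/u,\qquad\bar s:=12Q/u^2 .$$

**Step 1: the quiet period.** We show that at time $\bar s$,
$$\mu\le1/32,\qquad\rho\le\sigma_0,\qquad|\sigma|\le\sigma_0 .\tag{15}$$

Let $\bar\phi:=-2\gamma x_1+\log P+\log S$ and $\phi:=\log(n\mathcal F)=\bar\phi+\log(1+\rho)$. Both functions are convex. Let $\bar{\mathbf X}$ be the gradient flow of $\bar\phi$ started at $(0,2D,x^*)$. Then $\bar X_1=2\gamma s$, $\bar X_3=x^*$ and $\dot{\bar X}_2=u\mu(\bar X_2)$.

The function $\Psi(x):=ux+e^{ux}/M$ has derivative $u/\mu(x)$. By (11), $\dot X_2\ge u\mu$. Thus $\Psi(X_2)$ and $\Psi(\bar X_2)$ both start above $-Q$ and grow at rate at least $u^2$. At time $\bar s$ they are at least $11Q>Q+32=\Psi(Q/u)$. Both second coordinates therefore exceed $Q/u$, which gives $\mu\le1/32$.

Since $\bar X_2$ is concave in $s$, it also follows that $\bar X_2(s)\ge2D+us/14$ on $[0,\bar s]$. From $PS\ge T_1$ we have
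$$\log\rho(\mathbf x)\le G(\mathbf x):=\log\kappa+\tau x_1-(x_2+x_3)/2 .$$
The function $G$ is $1$-Lipschitz. By (12), on $[0,\bar s]$,
$$G(\bar{\mathbf X}(s))\le\frac{us}{32}-\frac{us}{28}=-\frac{us}{224}.$$
Convexity now gives
$$\frac12\frac d{ds}\|\mathbf X-\bar{\mathbf X}\|^2\le(\phi-\bar\phi)(\bar{\mathbf X})-(\phi-\bar\phi)(\mathbf X)\le\rho(\bar{\mathbf X})\le e^{-us/224}.$$
Hence, on $[0,\bar s]$,
$$\|\mathbf X-\bar{\mathbf X}\|\le3D+\sqrt{448/u}\le25\sqrt{c_1}\,Q/u .\tag{16}$$

On $[\bar s/2,\bar s]$, these bounds give $\rho(\mathbf X)\le e^{-Q/(50u)}\le\sigma_0$. During this interval, whenever $|\sigma|\ge\sigma_0$, (11) moves $X_3$ toward $x^*$ at speed at least $\sigma_0/4$. At that speed it would cover the distance $\sigma_0\bar s/8>2^{-12}Q/u$, which exceeds (16). So $X_3$ enters $\{|\sigma|\le\sigma_0\}$ and remains there until $\bar s$. This proves (15).

**Step 2: the sample $\mathbf z_0$ becomes active.** Let $s''\in(\bar s,\infty]$ be the first time after $\bar s$ at which $\sigma=4\sigma_0$. On $[\bar s,s'')$ we have $\mu\le1/32$, because $X_2$ increases. We also have $\sigma\ge-\sigma_0$, because $\dot X_3>0$ whenever $\sigma<0$. Since $|\sigma|\le b\le a$, we have $0<\sigma'\le2ab$ on this interval.

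Put $\mathbf d:=\nabla\log\rho=(\tau,\ u\mu-\frac12,\ -\sigma-\frac12)$, so that $\frac14\le\|\mathbf d\|^2\le1$. From (11),
$$\frac d{ds}\log\rho=\Gamma-p\|\mathbf d\|^2,\qquad\Gamma:=\frac u{32}-u\mu\Big(\frac12-u\mu\Big)+\sigma\Big(\frac12+\sigma\Big)\in\Big[\frac{3u}{256},\frac u{16}\Big].$$
It follows that $\dot\rho\ge u\rho/128$ whenever $\rho\le16\sigma_0=u/256$, and that $\dot\rho<0$ whenever $\rho=u$.

Until $\rho$ first reaches $16\sigma_0$, we therefore have
$$\int_{\bar s}^s\rho\,dt\le\frac{128}u\cdot16\sigma_0=\frac12 .$$
Moreover, $\dot\sigma\le ab\rho$ wherever $\sigma\ge0$. During this period, $\sigma\le\sigma_0+ab/2<2\sigma_0$. So $\rho$ reaches $16\sigma_0$ in finite time, before $\sigma$ reaches $2\sigma_0$.

From then until $s''$, we have $16\sigma_0\le\rho\le u$ and
$$\dot X_3\ge(1-p)(8\sigma_0-4\sigma_0)\ge2\sigma_0 .$$
Since $\sigma(x_3)\to a>4\sigma_0$ as $x_3\to\infty$, the time $s''$ is finite. Let $s'\in(\bar s,s'')$ be the time at which $\sigma=2\sigma_0$. On $[s',s'']$ we have $\sigma>0$, so $X_3\ge x^*$. Finally, $\sigma'\le2ab$ gives $X_3(s'')-X_3(s')\ge\sigma_0/(ab)$. ∎
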